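# A Converse of the Splitting Theorem for Semantics Determined by Complete Labellings

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting evaluates an argumentation framework in two stages: a bottom part is solved first, and its verdict is passed to the top part. Splitting theorems are known for Dung's frameworks (AFs), frameworks with collective attacks (SETAFs) and assumption-based argumentation (ABA), each time for the same few semantics. We ask which semantics can have such a theorem at all, allowing any scheme that passes only the truth values on the interface. We answer this for *extensional* semantics, which select among the complete extensions in a way that depends only on the set of complete labellings. Our results hold for finite flat ABA frameworks, and separately for finite AFs and SETAFs. An extensional semantics that always returns an extension splits if and only if it is grounded, complete, or a member of one explicit family whose least member is preferred semantics. The family has continuum many members, which differ in the irreducible conflicts on which they permit abstention. We extend the classification to semantics that, like stable, may return nothing, assuming that an argument which attacks nothing has no effect on the others. We also show that grounded, ideal and preferred are the only extensional semantics that always return an extension and satisfy directionality and I-maximality.

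## 1 Introduction

Abstract argumentation (Dung 1995) and assumption-based argumentation (Bondarenko et al. 1997) offer many semantics for deciding which arguments or assumptions can be accepted together. Most are computationally hard, so it matters whether they can be evaluated piece by piece. *Splitting*, which goes back to Lifschitz and Turner (1994), does this when one part of a knowledge base is independent of the rest. Baumann (2011) proved a splitting theorem for AFs. Buraglio, Dvořák and Woltran (2026) recently carried the technique over to SETAFs and ABA frameworks (ABAFs).

Apart from admissible sets, these theorems always concern the same four semantics: complete, grounded, preferred and stable. Many other semantics also work by selecting among the complete labellings. Examples are ideal, semi-stable and eager semantics, and selection by cardinality, weights or priorities. Counterexamples rule out some of them one at a time (Baroni et al. 2014). This does not explain why the same four keep appearing, or whether a further semantics could be split with a better modification of the top.

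We settle these questions for all semantics that select among the complete labellings by looking only at those labellings. We call them *extensional*. For a rule-based formalism this is a natural requirement: rewriting a knowledge base without changing its complete labellings should not change what is accepted. The idea behind our proofs is that two such rewritings of one knowledge base can split in opposite directions. A semantics has to agree with both splittings, and this leaves little freedom.

Our contributions, all for finite flat frameworks, are as follows.

- We identify the maps between the orders of complete extensions that arise from splittings, and construct equivalent frameworks that split in two prescribed ways (Section 3).
- We characterise grounded, ideal and preferred as the only extensional semantics that always return an extension and are directional and I-maximal (Section 4).
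- We introduce a family $\mathit{pref}_{\mathcal K}$ of semantics between preferred and complete, and prove a splitting theorem for it by a Jordan–Hölder argument (Section 5).
- We prove the converse: an extensional semantics that always returns an extension and splits is grounded, complete or some $\mathit{pref}_{\mathcal K}$. Under a conservativity condition we also classify those that may return nothing, which yields a joint characterisation of grounded, preferred and stable semantics (Section 6).
- We examine the hypotheses (Section 7), and close with related work and open questions (Sections 8 and 9).

## 2 Preliminaries

**Assumption-Based Argumentation.** An ABAF $D=(\mathcal L,\mathcal R,\mathcal A,\overline{\phantom a})$ has sentences $\mathcal L$, rules $p_0\leftarrow p_1,\dots,p_n$ over $\mathcal L$, assumptions $\mathcal A\subseteq\mathcal L$, and a contrary $\overline a\in\mathcal L$ for each $a\in\mathcal A$. All our frameworks are finite, possibly empty, and *flat*: no assumption is the head of a rule. We write $\mathit{Th}_D(X)$ for the closure of $X\subseteq\mathcal A$ under the rules.

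A set $E\subseteq\mathcal A$ *attacks* $a$ if $\overline a\in\mathit{Th}_D(E)$. It *defends* $a$ if it attacks a member of every set that attacks $a$. It is *conflict-free* if it attacks none of its members, and *complete* ($\mathit{com}$) if in addition it consists of exactly the assumptions it defends. The least complete extension is *grounded* ($\mathit{grd}$) and the maximal ones are *preferred* ($\mathit{pref}$). Those attacking all non-members are *stable* ($\mathit{stb}$). The largest one contained in all preferred extensions is *ideal* (Dung, Mancarella and Toni 2007).

Consider ABAFs in which the contraries are distinct non-assumptions and there are no other sentences. These represent normal logic programs (Caminada and Schulz 2017). They are SETAFs if all rule bodies consist of assumptions, and AFs if each body is a single assumption. We write $a\to b$ for the rule $\overline b\leftarrow a$. **Throughout, $\mathcal F$ is any one of these four classes: ABAFs, logic programs, SETAFs or AFs.**

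**Labellings.** Let $\mathbf V=\{\mathsf t,\mathsf f,\mathsf u\}$ carry the strong Kleene connectives and the order $\mathsf u<\mathsf t$, $\mathsf u<\mathsf f$. *Labellings* $\lambda\in\mathbf V^{\mathcal A}$ are ordered pointwise. A labelling is *total* if it avoids $\mathsf u$. Two labellings *clash* if some assumption is $\mathsf t$ in one and $\mathsf f$ in the other. For $p\in\mathcal L$ put

$$
\mathit{val}_\lambda(p)=\begin{cases}\mathsf t&\text{if } p\in \mathit{Th}_D(\lambda^{-1}(\mathsf t)),\\ \mathsf f&\text{if } p\notin \mathit{Th}_D(\mathcal A\setminus\lambda^{-1}(\mathsf f)),\\ \mathsf u&\text{otherwise.}\end{cases}
$$

The operator $\Gamma_D(\lambda)(a)=\neg\mathit{val}_\lambda(\overline a)$ is monotone. Its fixed points are the *complete labellings*, and they form a poset $C(D)$.

A conflict-free set $E$ induces the labelling $\lambda_E$ that is $\mathsf t$ on $E$, $\mathsf f$ on the assumptions attacked by $E$, and $\mathsf u$ elsewhere. The map $E\mapsto\lambda_E$ is an order isomorphism from $\mathit{com}(D)$ to $C(D)$, under which stable means total (cf. Schulz and Toni 2017). We identify the two.

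**Splitting.** As in Buraglio, Dvořák and Woltran (2026), $S\subseteq\mathcal L$ is a *splitting set* if $a\in S\Leftrightarrow\overline a\in S$ for all $a\in\mathcal A$, and every rule with head in $S$ has its body in $S$. The *bottom* $D_1$ consists of $S$ and those rules, and the *top* $D_2$ consists of the other sentences and rules. Their assumptions are $\mathcal A_1$ and $\mathcal A_2$. The *interface* is the set of sentences of $S$ that occur in top rules. For a conflict-free set $E_1$ of $D_1$, let $\iota(E_1)$ be the restriction of $\mathit{val}_{\lambda_{E_1}}$ to the interface.

Given interface values $\iota$, the *modification* $D_2^\iota$ is obtained from the top in three steps. Delete the rules containing a sentence of value $\mathsf f$. Erase the sentences of value $\mathsf t$. If $\iota$ takes the value $\mathsf u$, add a fresh assumption $x_u$ with $x_u\to x_u$, and substitute it for all sentences of that value.[^1]

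[^1]: This is the reduct and modification of Buraglio, Dvořák and Woltran, with one adjustment. Their modification does not restore a rule if a body sentence is derivable from defeated assumptions. For the bottom $\overline d\leftarrow$, $\overline e\leftarrow e$, $p\leftarrow d$, $p\leftarrow e$ and the top $\overline c\leftarrow p$, this leaves $c$ unattacked, although $c$ is undecided. Evaluating $p$ in $\mathbf V$ avoids the problem.

A *graph top* $T$ over $D$ consists of fresh assumptions with fresh, distinct contraries, together with attacks $a\to b$ whose targets $b$ are fresh. If $D\in\mathcal F$, then the union $D+T$ belongs to $\mathcal F$ and has a splitting with bottom $D$. A *sink* is a graph top with a single assumption, which does not attack itself.

**Principles.** A *semantics* $\sigma$ assigns to each $D\in\mathcal F$ a set $\sigma(D)$ of conflict-free sets. We do not assume that it is computable or invariant under renaming.

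**Definition 1.** Two frameworks are *equivalent* if they have the same assumptions and the same complete labellings. A semantics $\sigma$ is *extensional* if $\sigma(D)\subseteq\mathit{com}(D)$ for all $D$, and $\sigma(D)=\sigma(D')$ whenever $D$ and $D'$ are equivalent.

A converse of the splitting theorem should not depend on a particular modification. We therefore allow an arbitrary procedure for the top.

**Definition 2.** A semantics $\sigma$ *splits* if there is a function $\tau$, with $\tau(D_2,\iota)\subseteq 2^{\mathcal A_2}$, such that for every $D\in\mathcal F$ and every splitting set,

$$\sigma(D)=\{E_1\cup E_2\mid E_1\in\sigma(D_1),\ E_2\in\tau(D_2,\iota(E_1))\}.$$

**Definition 3.** A semantics $\sigma$ is

- *universal* if $\sigma(D)\ne\emptyset$ for all $D$;
- *I-maximal* if no extension of a framework is properly contained in another;
- *directional* if $\sigma(D_1)=\{E\cap\mathcal A_1\mid E\in\sigma(D)\}$ for all splittings;
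- *conservative* if this equation holds whenever the top is a sink.

I-maximality and directionality are due to Baroni and Giacomin (2007). Conservativity is much weaker than directionality; stable semantics, for instance, is conservative.

**Example 1.** The AF with attacks $a\leftrightarrow b\to c\to d$ is equivalent to the AF with attacks $c\leftrightarrow d\to a\to b$. The first has $\{a,b\}$ as a bottom, and the second has $\{c,d\}$.

## 3 Splitting the Order of Complete Extensions

In this section we translate splitting into order theory. Two elements of a poset are *compatible*, written $x\sim y$, if they have a common upper bound. We write $\uparrow x$ and $\downarrow x$ for the sets of elements above and below $x$, including $x$.

**Definition 4.** A *domain* is a finite poset in which every pairwise compatible subset has a join. An element is *uncontested* if it is compatible with all elements. A *marked domain* $(P,M)$ is a domain with a set $M\subseteq\max P$ of maximal elements.

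These are the finite coherent domains (Plotkin 1978). A domain has a least element $\bot$ and binary meets. Moreover, $x\sim\bigvee Y$ holds iff $x\sim y$ for all $y\in Y$, a fact we use without comment. Examples are $\mathbf V$, the chain $\mathbf 2=\{0<1\}$, and the one-element domain, which we call a *point*.

A map between domains *preserves joins* if it sends the join of every pairwise compatible set, including $\emptyset$, to the join of its image. Its *kernel* is the preimage of $\bot$.

**Definition 5.** A *quotient map* $\pi\colon P\to Q$ is a surjection between domains that preserves joins and binary meets and has the *lifting property*: if $q\ge\pi(x)$, then $q=\pi(y)$ for some $y\ge x$. We write $P_q=\pi^{-1}(q)$ for the *fibre* over $q$, and $\pi^*(q)$ for its least element.

Kernels, fibres and the sets $\uparrow x$ are domains, in which compatibility, meets and non-empty joins are inherited. Composites of quotient maps are quotient maps. So are the restrictions $\uparrow x\to\ \uparrow\pi(x)$, and $\pi^{-1}(Q')\to Q'$ for a kernel $Q'\subseteq Q$. By lifting, $\pi$ sends maximal elements to maximal elements.

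**Lemma 1.** *For a quotient map $\pi$, we have $\pi^*(q)\le x$ iff $q\le\pi(x)$, and $\pi^*(q)\sim x$ iff $q\sim\pi(x)$. The map $\pi^*$ preserves joins.*

*Proof.* Both forward implications follow by applying $\pi$. If $q\le\pi(x)$, then $\pi^*(q)\wedge x\in P_q$, so $\pi^*(q)\le x$. If $q\sim\pi(x)$, lift $x$ to an element over $q\vee\pi(x)$; this element is above $\pi^*(q)$. By the first equivalence, $\pi^*(\bigvee Y)$ and the set $\pi^*(Y)$ have the same upper bounds. ∎

The next statement is the splitting theorem for complete semantics, together with its order structure. The proof is in the appendix.

**Proposition 1.** *Let $D$ be an ABAF.*

1. *$C(D)$ is a domain. Two complete labellings are compatible iff they do not clash.*
2. *For any splitting, restriction to $\mathcal A_1$ is a quotient map $C(D)\to C(D_1)$. The map $E\mapsto E\cap\mathcal A_2$ is an isomorphism from the fibre over $E_1$ to $C(D_2^{\iota(E_1)})$. If $E_1$ is stable, it preserves and reflects stability.*

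We call $(C(D),\mathit{stb}(D))$ the marked domain of $D$. To show that every quotient map comes from a splitting, we use circuits. In a complete labelling, a sink has the value $\neg(a_1\vee\dots\vee a_n)$, where $a_1,\dots,a_n$ are its attackers and $n\geq 0$. Negation, conjunction, disjunction and the constants $\mathsf t,\mathsf f$ can all be built from such NOR gates. The following lemma is a variant of known functional completeness results (Blamey 1986; Giacomin, Linsbichler and Woltran 2016).

**Lemma 2.** *Let $X\subseteq\mathbf V^{\mathcal A}$ be such that any two members that do not clash have an upper bound in $X$. A function $h\colon X\to\mathbf V$ is computed by a NOR circuit iff it is monotone and avoids $\mathsf u$ on the total members of $X$.*

*Proof.* Every circuit has these two properties. Conversely, for $x\in X$ let $c_x$ be the conjunction of all $a$ with $x(a)=\mathsf t$ and all $\neg a$ with $x(a)=\mathsf f$. Then $c_x(y)=\mathsf t$ iff $y\ge x$, and $c_x(y)=\mathsf f$ iff $x$ and $y$ clash. Put

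$$g^+=\bigvee_{h(x)=\mathsf t}c_x,\qquad g^-=\bigvee_{h(x)=\mathsf f}c_x,\qquad w=\bigwedge_{a\in\mathcal A}(a\vee\neg a).$$

By monotonicity and the hypothesis on $X$, members with opposite $h$-values clash. Hence $(g^+,g^-)$ equals $(\mathsf t,\mathsf f)$ where $h=\mathsf t$, and $(\mathsf f,\mathsf t)$ where $h=\mathsf f$. Where $h=\mathsf u$, neither $g^+$ nor $g^-$ is $\mathsf t$, and $w=\mathsf u$. In all cases $h=g^+\vee(\neg g^-\wedge w)$. ∎

**Proposition 2.** *Let $D$ be an ABAF, $(P,M)$ a marked domain, and $\pi\colon P\to C(D)$ a quotient map with $\pi(M)\subseteq\mathit{stb}(D)$. There are a graph top $T$ and an isomorphism from $(P,M)$ to the marked domain of $D+T$ under which $\pi$ becomes restriction to $D$. In particular, taking $D$ empty, every marked domain is realised by an AF.*

*Proof.* Take fresh assumptions $B=\{b_p\mid p\in P\}$ and define $e\colon P\to\mathbf V^B$ by

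$$e(x)(b_p)=\mathsf t\ \text{ if } p\le x,\qquad \mathsf f\ \text{ if } p\not\sim x,\qquad \mathsf u\ \text{ otherwise.}$$

This is an order embedding. Incompatible elements have clashing images, and $e(x)$ is total iff $x$ is maximal. For $(q,v)\in X=C(D)\times\mathbf V^B$ let

$$r(q,v)=\pi^*(q)\vee\bigvee\{p\in P\mid\pi(p)\le q,\ e(p)\le v\}.$$

The join exists: the elements $p$ are pairwise compatible because their images do not clash, and they are compatible with $\pi^*(q)$ by Lemma 1. The map $r$ is monotone and satisfies

$$\pi(r(q,v))=q,\qquad r(\pi(x),e(x))=x.\tag{1}$$

For each total $(q,v)$, replace $r(q,v)$ by a maximal element above it. Monotonicity survives because $(q,v)$ is maximal. So does (1), because $q$ is maximal and $e(x)$ is total only for maximal $x$.

By Lemma 2, there is a circuit computing $\neg e(r(q,v))(b_p)$ on $X$ for each $p$. Add $B$ and the gates of these circuits to $D$, and let the output for $p$ attack $b_p$. A labelling of the result is complete iff its restriction $(q,v)$ lies in $X$, the gates have their computed values, and $v=e(r(q,v))$. By (1), the solutions are exactly the pairs $(\pi(x),e(x))$. Gates are monotone, so the order is that of $P$. The labelling for $x$ is total iff $x$ is maximal and $\pi(x)$ is stable, which holds for all $x\in M$.

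Finally, use Lemma 2 to add a circuit whose output is $\mathsf t$ on $M$, $\mathsf f$ on the other maximal elements, and $\mathsf u$ elsewhere. Let it attack a fresh self-attacking assumption. That assumption is $\mathsf f$ on $M$ and $\mathsf u$ elsewhere. The order is unchanged, and now exactly $M$ is stable. ∎

The next proposition extends Example 1: frameworks with isomorphic marked domains can each be computed on top of the other.

**Proposition 3.** *Let $\sigma$ be extensional and conservative, and let $D,D'\in\mathcal F$. Every isomorphism between their marked domains maps $\sigma(D)$ onto $\sigma(D')$.*

*Proof.* By passing through an AF on fresh symbols (Proposition 2), we may assume that the two languages are disjoint. Identify both marked domains with $(P,M)$. Let $H$ be the finite set of monotone maps $P\to\mathbf V$ that avoid $\mathsf u$ on $M$. Each $a\in\mathcal A\cup\mathcal A'$ determines a map $h_a\in H$, namely its label. Take a fresh assumption $b_h$ for every $h\in H$.

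By Lemma 2, each $h\in H$ is computed from $\mathcal A$ by a NOR circuit, which we may take to have depth at least one. Order $H$ by the least such depth. Then each $h$ is the NOR of some earlier functions and some $h_a$ with $a\in\mathcal A$. We can thus add the $b_h$ to $D$ one at a time as sinks, so that $b_h$ has label $h$. Next add each $a\in\mathcal A'$ as a sink attacked by $b_{\neg h_a}$. The resulting framework has one complete labelling for each $x\in P$, namely

$$a\mapsto h_a(x)\quad(a\in\mathcal A\cup\mathcal A'),\qquad b_h\mapsto h(x)\quad(h\in H).$$

By conservativity, $\sigma$ selects it iff $x\in\sigma(D)$. Starting from $D'$ instead gives an equivalent framework, in which the same labelling is selected iff $x\in\sigma(D')$. ∎

An extensional, conservative semantics therefore determines a set $\sigma(P,M)\subseteq P$ for every marked domain. To constrain these sets, we build domains that have two different quotient maps.

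**Definition 6.** A *coupling* of domains $P$ and $Q$ is a pair of join-preserving maps $\alpha\colon P\to Q$ and $\beta\colon Q\to P$ such that, for all $x\in P$ and $y\in Q$,

$$\beta\alpha(x)\le x,\qquad\alpha\beta(y)\le y,\qquad\alpha(x)\sim y\iff x\sim\beta(y).$$

**Lemma 3.** *For a coupling, $R=\{(x,y)\mid\alpha(x)\le y,\ \beta(y)\le x\}$ is a domain under the product order, and both of its projections are quotient maps.*

*Proof.* Inside the domain $P\times Q$, the set $R$ is closed under meets because $\alpha$ and $\beta$ are monotone. It is closed under joins because they preserve joins. So $R$ is a domain, and the projections preserve meets and joins.

For lifting, let $(x,y)\in R$ and $x'\ge x$. Since $x'\ge\beta(y)$, we have $\alpha(x')\sim y$. The element $y'=y\vee\alpha(x')$ satisfies $\beta(y')=\beta(y)\vee\beta\alpha(x')\le x'$, so $(x',y')\in R$. Surjectivity follows by lifting $(\bot,\bot)$. The other projection is symmetric. ∎

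We use three instances, each depending on an element $d\in P$:

$$
\begin{aligned}
R_1(d)&=(\downarrow d\times\{0\})\cup(P\times\{1\})&&\subseteq P\times\mathbf 2,\\
R_2(d)&=(P\times\{0\})\cup(\uparrow d\times\{1\})&&\subseteq P\times\mathbf 2\quad(d\text{ uncontested}),\\
R_3(d)&=(\{x\mid x\sim d\}\times\{\mathsf u\})\cup(\uparrow d\times\{\mathsf t\})\cup(P\times\{\mathsf f\})&&\subseteq P\times\mathbf V.
\end{aligned}
$$

The couplings are as follows, where all unmentioned values of $\alpha$ and $\beta$ are least elements. For $R_1$, put $\alpha(x)=1$ if $x\not\le d$. For $R_2$, put $\beta(1)=d$. For $R_3$, put $\beta(\mathsf t)=d$, and $\alpha(x)=\mathsf f$ if $x\not\sim d$.

## 4 Directional Semantics

Directionality says that the bottom can be evaluated alone, without saying how to continue with the top. Together with I-maximality, it already leaves only three extensional semantics.

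**Theorem 1.** *A universal extensional semantics on $\mathcal F$ is directional and I-maximal iff it is grounded, ideal or preferred semantics.*

*Proof.* An element is uncontested iff it lies below all maximal elements. So the ideal extension is the greatest uncontested element of $C(D)$.

($\Leftarrow$) A quotient map $\pi$ sends $\bot$ to $\bot$, and the maximal elements onto the maximal elements. Both $\pi$ and $\pi^*$ preserve being uncontested, by surjectivity and Lemma 1. Hence $\pi$ preserves the greatest uncontested element. Directionality follows from Proposition 1, and I-maximality is clear.

($\Rightarrow$) Since $\sigma$ is conservative, $\sigma(P,M)$ is defined. By Proposition 2 and directionality, $\pi(\sigma(P,M))=\sigma(Q,N)$ for every quotient map $\pi\colon P\to Q$ with $\pi(M)\subseteq N$. Taking the identity shows that $\sigma(P,M)$ does not depend on $M$; call it $\rho(P)$. It is a non-empty antichain, invariant under automorphisms. Thus $\rho(\mathbf 2)$ is $\{0\}$ or $\{1\}$, and $\rho(\mathbf V)$ is $\{\mathsf u\}$ or $\{\mathsf t,\mathsf f\}$.

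For each $R\subseteq P\times Q$ as in Lemma 3, the set $\rho(R)$ projects onto both $\rho(P)$ and $\rho(Q)$. So every selected element on either side is $R$-related to a selected element on the other.

- If $\rho(\mathbf 2)=\{0\}$, then $R_1(\bot)$ gives $\rho(P)=\{\bot\}$. This is grounded semantics.
- Let $\rho(\mathbf 2)=\{1\}$ and $\rho(\mathbf V)=\{\mathsf u\}$. By $R_2$, each $x\in\rho(P)$ is above every uncontested element. By $R_3$, it is compatible with every $d\in P$. This is ideal semantics.
- Let $\rho(\mathbf V)=\{\mathsf t,\mathsf f\}$. For maximal $d$, the only element related to $\mathsf t$ in $R_3(d)$ is $d$. So $\rho(P)$ contains all maximal elements and, being an antichain, nothing else. This is preferred semantics. ∎

## 5 Splitting with Abstention on Dilemmas

One might expect Dung's semantics to be the only extensional ones that split. We now construct others. They allow a reasoner to stop short of a preferred extension when the choices left open are conflicts of a special kind.

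**Definition 7.** A *contraction* of a domain $P$ is a join-preserving map $h\colon P\to P$ such that $h(x)\le x$, and $h(x)\sim y\Leftrightarrow x\sim h(y)$, for all $x,y$. A *dilemma* is a domain with at least two elements in which only $\bot$ is uncontested, and whose only contractions are the identity and the constant $\bot$.

For a quotient map $\pi$, the map $\pi^*\pi$ is a contraction by Lemma 1. Hence every quotient map from a dilemma is constant or an isomorphism. In this sense, no rewriting can break a dilemma into smaller choices.

**Example 2.** For $n\ge2$, let $\mathbf V_n$ consist of $\bot$ and $n$ incomparable elements. It is the domain of $n$ arguments that all attack each other, and $\mathbf V_2\cong\mathbf V$. A contraction sends each maximal element to itself or to $\bot$. If it fixes a maximal $x$, then $h(x)\not\sim y$ for every other maximal $y$. So $x\not\sim h(y)$, and it fixes $y$ too. Thus $\mathbf V_n$ is a dilemma.

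**Definition 8.** Let $\mathcal K$ be a class of dilemmas closed under isomorphism. A domain is *$\mathcal K$-composed* if it is a point, or if it has a quotient map onto a member of $\mathcal K$ whose kernel is $\mathcal K$-composed. We define

$$\mathit{pref}_{\mathcal K}(D)=\{x\in C(D)\mid\ \uparrow x\text{ is }\mathcal K\text{-composed}\}.$$

We have $\mathit{pref}=\mathit{pref}_\emptyset\subseteq\mathit{pref}_{\mathcal K}\subseteq\mathit{com}$. A dilemma is $\mathcal K$-composed iff it belongs to $\mathcal K$. By Proposition 2, different classes therefore give different semantics, already on AFs. By Example 2 there are continuum many.

**Example 3.** The AF with attacks $a\leftrightarrow b$, $c\leftrightarrow d$ and $d\to d$ has six complete extensions, ordered as $\mathbf V\times\mathbf 2$. Let $\mathcal K$ consist of the copies of $\mathbf V$. The $\mathit{pref}_{\mathcal K}$-extensions are $\{c\}$, $\{a,c\}$ and $\{b,c\}$. One may abstain between $a$ and $b$, but must accept $c$, which has no tenable opponent.

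Definition 8 asks only for some decomposition. The key point is that every quotient map can be used.

**Proposition 4.** *Let $\pi\colon P\to Q$ be a quotient map with kernel $K$. Then $P$ is $\mathcal K$-composed iff both $Q$ and $K$ are.*

*Proof.* We write "composed" for "$\mathcal K$-composed". First, in a composed domain only $\bot$ is uncontested. Indeed, a quotient map onto a dilemma sends an uncontested element to $\bot$. The element is then uncontested in the kernel, and induction applies.

($\Leftarrow$) We use induction on $|Q|$. If $Q$ is a point, then $P=K$. Otherwise take a quotient map $\theta\colon Q\to Z\in\mathcal K$ with composed kernel $Q'$. The kernel of $\theta\pi$ is $\pi^{-1}(Q')$, which is composed by induction. Hence $P$ is composed.

($\Rightarrow$) We use induction on $|P|$, the case of a point being trivial. Take a quotient map $\theta\colon P\to Z\in\mathcal K$ with composed kernel $P'$. Put

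$$\alpha=\pi\theta^*\colon Z\to Q,\qquad\beta=\theta\pi^*\colon Q\to Z.$$

By Lemma 1 these maps form a coupling; in particular, $\alpha(z)\sim q$ iff $\theta^*(z)\sim\pi^*(q)$ iff $z\sim\beta(q)$.

We claim that $\pi$ restricts to a quotient map $P'\to\ker\beta$. For $x\in P'$ we have $\beta\pi(x)\le\theta(x)=\bot$. If $q\in\ker\beta$ and $q\ge\pi(x)$, then $x\vee\pi^*(q)$ exists, lies in $P'$, and maps to $q$. This gives lifting and surjectivity, and proves the claim. Symmetrically, $\theta$ restricts to a quotient map $K\to\ker\alpha$. Both restrictions have kernel $P'\cap K$. By induction applied to $P'$, the domains $\ker\beta$ and $P'\cap K$ are composed.

The map $\beta\alpha$ is a contraction of $Z$, because $\beta\alpha(z)\sim z'$ is equivalent to the symmetric condition $\alpha(z)\sim\alpha(z')$. As $Z$ is a dilemma, there are two cases.

*Case 1: $\beta\alpha$ is the identity.* Then $\ker\alpha$ is a point, so $K=P'\cap K$ is composed. Moreover, $\beta$ is a quotient map. It is surjective, and it preserves meets since $\alpha(z)\le q$ iff $z\le\beta(q)$. If $z\ge\beta(q)$, then $q\vee\alpha(z)$ exists and maps to $z$. Since $\ker\beta$ is composed, so is $Q$.

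*Case 2: $\beta\alpha$ is constantly $\bot$.* Each $\alpha(z)$ lies in $\ker\beta$. It is compatible with every $q\in\ker\beta$, because $z\sim\beta(q)=\bot$. As $\ker\beta$ is composed, $\alpha(z)=\bot$. It follows that each $\beta(q)$ is uncontested in $Z$, so $\beta(q)=\bot$. Thus $Q=\ker\beta$ is composed. Finally, $K$ has a quotient map onto $\ker\alpha=Z$ with composed kernel, so $K$ is composed. ∎

**Definition 9.** A *selector* $\rho$ assigns a subset $\rho(P)\subseteq P$ to every domain, invariantly under isomorphisms. It is *multiplicative* if it selects the element of a point and, for every quotient map $\pi\colon P\to Q$,

$$x\in\rho(P)\iff\pi(x)\in\rho(Q)\ \text{ and }\ x\in\rho(P_{\pi(x)}).\tag{2}$$

Let $\mathit{upr}$ be the semantics that returns the preferred extension if there is only one, and nothing otherwise. Intersections of semantics are taken framework by framework.

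**Theorem 2.** *Let $\mathcal K$ be an isomorphism-closed class of dilemmas. Each of the semantics*

$$\mathit{com},\quad\mathit{grd},\quad\mathit{pref}_{\mathcal K},\quad\mathit{grd}\cap\mathit{pref}_{\mathcal K},\quad\mathit{upr},\quad\mathit{stb},\quad\mathit{grd}\cap\mathit{stb},\quad\mathit{upr}\cap\mathit{stb}\tag{3}$$

*on ABAFs is extensional and conservative, and splits with $\tau(D_2,\iota)=\sigma(D_2^\iota)$.*

*Proof.* These semantics depend only on the marked domain, which is unchanged up to isomorphism by adding a sink. So they are extensional and conservative.

The first five are given by multiplicative selectors. This is immediate for $\mathit{com}$ and $\mathit{grd}$. For $\mathit{pref}_{\mathcal K}$, apply Proposition 4 to the restriction $\uparrow x\to\ \uparrow\pi(x)$, whose kernel is $\uparrow x\cap P_{\pi(x)}$. Intersections of multiplicative selectors are multiplicative. The selector for $\mathit{upr}$ picks the greatest element, if there is one. By lifting, $x$ is greatest in $P$ iff $\pi(x)$ is greatest in $Q$ and $x$ is greatest in its fibre.

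By Proposition 1, equation (2) is the claimed splitting property. That proposition also gives the property for $\mathit{stb}$, and the property is preserved by intersections. ∎

## 6 The Converse of the Splitting Theorem

We show that the list (3) is exhaustive. The first step removes the arbitrary function $\tau$.

**Proposition 5.** *Let $\sigma$ be an extensional, conservative semantics that splits and has an extension on some framework. There is a multiplicative selector $\rho$ such that either $\sigma(D)=\rho(C(D))$ for all $D$, or $\sigma(D)=\rho(C(D))\cap\mathit{stb}(D)$ for all $D$.*

*Proof.* **(Points.)** Splitting with $S=\emptyset$ shows that the empty framework has an extension. So $\sigma$ selects the element of a marked point. We claim that if $\sigma$ ever selects a non-stable labelling, it also selects the element of an unmarked point.

Let $q\in\sigma(D)$ and $q(a)=\mathsf u$. Obtain $D'$ and $D''$ from $D$ by adding circuits for $a\vee\neg a$ and $a\wedge\neg a$, respectively, using the same name $g$ for the output. By conservativity, $q$ extends to selected labellings of both, and both give $g$ the value $\mathsf u$. Let $T$ be the graph top with one assumption $z$ and attacks $g\to z$ and $z\to z$.

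In $D'$ the output $g$ is never $\mathsf f$. So deleting $z\to z$ from $D'+T$ gives an equivalent framework, in which $z$ is a sink. By conservativity, $\tau(T,g\mapsto\mathsf u)\ne\emptyset$. It follows that $\sigma(D''+T)\ne\emptyset$.

In $D''$ the output $g$ is never $\mathsf t$. So deleting $g\to z$ from $D''+T$ gives an equivalent framework, which has the self-attacking $z$ as a bottom. This bottom must have an extension, and its domain is an unmarked point. The claim follows.

**(Fibres.)** Let $(P,M)$ and $(Q,N)$ be marked domains, and let $\pi\colon P\to Q$ be a quotient map with $\pi(M)\subseteq N$. For $x\in P$ and $q=\pi(x)$, we show

$$x\in\sigma(P,M)\iff q\in\sigma(Q,N)\ \text{ and }\ x\in\sigma(P_q,M\cap P_q).\tag{4}$$

By Proposition 2, realise $(Q,N)$ by an AF $D_1$, and $\pi$ by a graph top $T$ over $D_1$. If $q\notin\sigma(D_1)$, both sides of (4) are false. Assume $q\in\sigma(D_1)$.

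Let $F_q$ be the following AF on the assumptions of $D_1$ and one fresh assumption. The fresh assumption attacks those labelled $\mathsf f$ by $q$, and those labelled $\mathsf u$ attack themselves. Then $F_q$ has exactly one complete labelling, which extends $q$. By the first part, $\sigma$ selects it. The frameworks $D_1+T$ and $F_q+T$ have the same top, and $q$ gives it the same interface values in both. Hence $\tau$ allows the same continuations of $q$ in both. The marked domain of $F_q+T$ is $(P_q,M\cap P_q)$, which proves (4).

**(Marks.)** Put $\rho(P)=\sigma(P,\max P)$, and apply (4) to the identity map from $(P,M)$ to $(P,\max P)$. If $\sigma$ selects the element of an unmarked point, we get $\sigma(P,M)=\rho(P)$ for all $M$, and (4) becomes (2).

Otherwise $\sigma$ selects only stable labellings, and we get $\sigma(P,M)=\rho(P)\cap M$. To obtain (2), use (4) with $M=\max P$ and $N=\max Q$. Every $q\in\rho(Q)$ is maximal, so $\max P\cap P_q=\max P_q$ for such $q$. ∎

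The second step determines all multiplicative selectors.

**Proposition 6.** *Every multiplicative selector is the selector of $\mathit{com}$, $\mathit{grd}$, $\mathit{upr}$, $\mathit{pref}_{\mathcal K}$ or $\mathit{grd}\cap\mathit{pref}_{\mathcal K}$, for some isomorphism-closed class $\mathcal K$ of dilemmas.*

*Proof.* Let $\rho$ be multiplicative. For $R\subseteq P\times Q$ as in Lemma 3, write $R_x=\{y\mid(x,y)\in R\}$ and $R^y=\{x\mid(x,y)\in R\}$. Applying (2) to both projections gives, for every $(x,y)\in R$,

$$x\in\rho(P)\text{ and }y\in\rho(R_x)\iff y\in\rho(Q)\text{ and }x\in\rho(R^y).\tag{5}$$

**(Six consequences.)** Each row below holds for all $P$. It follows from (5) for the relation and pair in the last column.

| | Hypothesis | Conclusion | Relation and pair |
|---|---|---|---|
| (i) | $1\notin\rho(\mathbf 2)$ | $\rho(P)\subseteq\{\bot\}$ | $R_1(\bot)$, $(x,1)$ with $x\neq\bot$ |
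| (ii) | $0\in\rho(\mathbf 2)$ | $x\in\rho(P)$ iff $x\in\rho(\downarrow x)$ | $R_1(x)$, $(x,0)$ |
| (iii) | $0\notin\rho(\mathbf 2)$ | $\rho(P)\subseteq\ \uparrow d$ for all uncontested $d$ | $R_2(d)$, $(x,0)$ with $x\not\ge d$ |
| (iv) | $1\in\rho(\mathbf 2)$ | a greatest element $\top$ is selected | $R_2(\top)$, $(\top,1)$ |
| (v) | $\mathsf t\in\rho(\mathbf V)$ | $x\in\rho(P)$ iff $x\in\rho(\uparrow x)$ | $R_3(x)$, $(x,\mathsf t)$ |
| (vi) | $1\in\rho(\mathbf 2)$, $\mathsf f\notin\rho(\mathbf V)$ | only a greatest element can be selected | $R_3(d)$, $(x,\mathsf f)$ with $x\not\ge d$ |

In (i) and (iii), $R_x$ is a point. In (ii), (iv) and (v), it is all of $Q$. In (vi), it is $\{\mathsf f\}$ or $\{\mathsf u<\mathsf f\}$, so $\mathsf f\in\rho(R_x)$.

Suppose $0\in\rho(\mathbf 2)$. If also $1\in\rho(\mathbf 2)$, then (ii) and (iv) give $\mathit{com}$. Otherwise (i) and (ii) give $\mathit{grd}$. From now on assume $0\notin\rho(\mathbf 2)$, and let $\mathcal K$ be the class of dilemmas $Z$ with $\bot\in\rho(Z)$.

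**(Least elements.)** We claim that

$$\bot\in\rho(P)\iff P\text{ is }\mathcal K\text{-composed}.\tag{6}$$

The implication from right to left follows from (2) by induction. Conversely, let $\bot\in\rho(P)$ and $|P|>1$. Choose a quotient map $\theta\colon P\to Z$ with $|Z|>1$ as small as possible. By (2), $\bot$ is selected in $Z$ and in $\ker\theta$. By induction on $|P|$, it suffices to prove that $Z$ is a dilemma. By (iii), only $\bot$ is uncontested in $Z$.

Let $h$ be a contraction of $Z$ other than the identity. Its powers are contractions, and they decrease to an idempotent contraction $e$ other than the identity. The set $e(Z)$ of fixed points of $e$ is closed under joins, so it is a domain.

The map $e\colon Z\to e(Z)$ is a quotient map. It preserves meets because $z\le x$ iff $z\le e(x)$ for $z\in e(Z)$. If $z\in e(Z)$ and $z\ge e(x)$, then $z\sim e(x)$ gives $z=e(z)\sim x$, and $e(x\vee z)=z$. Since $|e(Z)|<|Z|$, minimality forces $e$ to be constantly $\bot$.

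Suppose that $h$ is not constantly $\bot$. Replacing it by its last non-constant power, we may assume that $h^2$ is constantly $\bot$. We construct a coupling that contradicts (5).

Any two elements of $h(Z)$ are compatible, since $x\sim h^2(y)$. So $[X]=\bigvee h(X)$ exists for all $X\subseteq Z$. Call $X$ *linked* if $h(x)\sim x'$ for all $x,x'\in X$. The empty set and all singletons are linked. Let

$$Q=\{[X]\mid X\subseteq Z\text{ is linked}\},$$

ordered as in $Z$. For linked $X$ and $Y$,

$$[X]\text{ and }[Y]\text{ have an upper bound in }Q\iff X\cup Y\text{ is linked}.\tag{7}$$

From right to left, take $[X\cup Y]$. Conversely, let $[W]$ be an upper bound with $W$ linked, and let $x\in X$ and $y\in Y$. Every $w\in W$ is compatible with $[W]$, hence with $h(y)$. Thus $y\sim h(w)$ for all $w\in W$. This gives $y\sim[W]$, and so $y\sim h(x)$, proving (7).

By (7), a pairwise compatible family in $Q$ has its join, computed in $Z$, inside $Q$. Hence $Q$ is a domain, and both $h\colon Z\to Q$ and the inclusion $Q\to Z$ preserve joins. Again by (7), $h(x)$ is compatible with $[Y]$ in $Q$ iff $\{x\}\cup Y$ is linked, that is, iff $x\sim[Y]$ in $Z$. Since $h(x)\le x$, the two maps form a coupling.

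Apply (5) to this coupling at $(\bot,\bot)$. Here $R_\bot$ is a point and $R^\bot=\ker h$, so $\bot\in\rho(\ker h)$. Now choose $x$ with $h(x)\neq\bot$. The element $h(x)$ lies in $\ker h$. It is uncontested there, because $x\sim h(y)=\bot$ for all $y\in\ker h$. This contradicts (iii). Thus $Z$ is a dilemma, and (6) holds.

**(Remaining cases.)** If $1\notin\rho(\mathbf 2)$, then (i) and (6) give $\mathit{grd}\cap\mathit{pref}_{\mathcal K}$. Let $1\in\rho(\mathbf 2)$. By symmetry, $\rho(\mathbf V)$ contains both $\mathsf t$ and $\mathsf f$ or neither. In the first case, (v) and (6) give $\mathit{pref}_{\mathcal K}$. In the second, (iv) and (vi) give $\mathit{upr}$. ∎

We can now state our main result.

**Theorem 3.** *Let $\sigma$ be an extensional semantics on $\mathcal F$. Let $\mathcal K$ range over the isomorphism-closed classes of dilemmas.*

1. *If $\sigma$ is universal, then it splits iff it is $\mathit{grd}$, $\mathit{com}$ or some $\mathit{pref}_{\mathcal K}$.*
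2. *If $\sigma$ is conservative and has an extension on some framework, then it splits iff it is one of the semantics in (3).*

*Proof.* Theorem 2 gives sufficiency in both parts.

(2.) Apply Propositions 5 and 6. Intersecting the semantics of Proposition 6 with $\mathit{stb}$ gives $\mathit{stb}$, $\mathit{grd}\cap\mathit{stb}$ and $\mathit{upr}\cap\mathit{stb}$, because $\mathit{stb}\subseteq\mathit{pref}_{\mathcal K}$.

(1.) We show that a universal extensional semantics that splits is conservative. Let $T$ be a sink over $D$, let $q\in\sigma(D)$, and let $F_q$ be as in the proof of Proposition 5. The framework $F_q+T$ has an extension, and its bottom has only one complete labelling. Hence $\tau(T,\iota(q))\neq\emptyset$, so $q$ extends to a member of $\sigma(D+T)$. Conversely, members of $\sigma(D+T)$ restrict to members of $\sigma(D)$ by splitting.

Thus part 2 applies, and it remains to discard the last five semantics in (3). The semantics $\mathit{grd}\cap\mathit{pref}_{\mathcal K}$ is empty on $\mathbf 2$, and $\mathit{upr}$ is empty on $\mathbf V$. The other three are empty on a single self-attacking argument. ∎

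In particular, the freedom to choose $\tau$ gains nothing: whenever such a semantics splits at all, it splits by the modification of Section 2. We also obtain characterisations of the classical semantics that do not mention dilemmas.

**Corollary 1.** *Among the extensional semantics on $\mathcal F$ that split:*

1. *grounded is the only one that always has exactly one extension;*
2. *grounded and preferred are the only ones that are universal and I-maximal;*
3. *grounded, preferred and stable are the only ones that are conservative, I-maximal, and have an extension whenever a stable extension exists.*

*Proof.* Neither $\mathit{com}$ nor $\mathit{pref}_{\mathcal K}$ with $\mathcal K\ne\emptyset$ is I-maximal, since the latter selects both the least and the maximal elements of each member of $\mathcal K$. This gives the first two parts. For the third, $\mathit{upr}$, $\mathit{upr}\cap\mathit{stb}$ and $\mathit{grd}\cap\mathit{stb}$ are empty on $a\leftrightarrow b$. After adding $b\to b$, the semantics $\mathit{grd}\cap\mathit{pref}_{\mathcal K}$ is empty. Both AFs have a stable extension. ∎

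Part 2 rules out ideal, semi-stable and eager semantics at once, as well as the selection of complete extensions of maximum cardinality.

## 7 The Role of the Hypotheses

Invariance under equivalence cannot be dropped. For example, take the SCC-recursive semantics that uses the grounded base function on components with at most two arguments, and the preferred one on larger components. It is universal, returns complete extensions, and splits (see Section 8). It differs from $\mathit{grd}$, $\mathit{com}$ and every $\mathit{pref}_{\mathcal K}$.

Conservativity cannot be dropped from part 2 of Theorem 3. The semantics $\mathit{com}(D)\cap\{\emptyset\}$ is extensional and splits. Unlike those in (3), it has no extension on a single unattacked assumption.

For universal semantics, however, the requirement that extensions be complete can be replaced by a condition on frameworks with one argument. Admissibility and reinstatement then follow from the other hypotheses. The proof is in the appendix.

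**Proposition 7.** *Let $\sigma$ be a universal semantics on $\mathcal F$ that splits and agrees on equivalent frameworks. Suppose that $\sigma(D)=\{\{a\}\}$ whenever $D$ is an AF consisting of one unattacked argument $a$. Then $\sigma$ is extensional, and hence is $\mathit{grd}$, $\mathit{com}$ or some $\mathit{pref}_{\mathcal K}$.*

## 8 Related Work

Earlier splitting results start from given semantics and supply a modification for them. This holds for AFs (Baumann 2011), abstract dialectical frameworks (Linsbichler 2014), SETAFs and flat ABAFs (Buraglio, Dvořák and Woltran 2026), and frameworks with collective supports (Berthold et al. 2026). Vennekens, Gilis and Denecker (2006) treat splitting for fixpoint semantics algebraically, and Proposition 1 is in their spirit. Theorem 3 goes in the opposite direction, from the splitting property to the semantics. It says nothing about admissible semantics, which is not extensional.

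Baroni, Giacomin and Guida (2005) showed that Dung's four semantics are SCC-recursive, and that each choice of a base function yields another SCC-recursive semantics. Such a semantics tests an extension separately on each strongly connected component. The test uses only the component, the part of the extension inside it, its incoming attacks, and the labels of their sources. Every component lies on one side of a splitting, so every conflict-free SCC-recursive semantics splits in the sense of Definition 2. Consequently, a universal extensional SCC-recursive semantics is $\mathit{grd}$, $\mathit{com}$ or some $\mathit{pref}_{\mathcal K}$. Failures of modular evaluation were previously shown for individual semantics, notably ideal and semi-stable (Baroni et al. 2014; Thimm 2022).

The principle-based approach (Baroni and Giacomin 2007; van der Torre and Vesic 2017) records which known semantics satisfy which principles. Van der Torre and Vesic present it as a foundation for representation and impossibility results, and Theorems 1 and 3 are results of that kind. Resolution-based grounded semantics is universal, directional and I-maximal (Baroni, Dunne and Giacomin 2011). Theorem 1 shows that any such addition to grounded, ideal and preferred semantics has to give up extensionality. Baumann, Brewka and Ulbricht (2022) study the foundations of Dung's semantics through modularization, which decomposes extensions rather than frameworks. In logic programming, Brass and Dix (1997) characterise semantics by invariance under specific program transformations. We know of no earlier classification of the semantics that split.

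The encoding $e$ in Proposition 2 follows the idea of Plotkin's (1978) embedding of coherent domains into powers of $\mathbf V$. Quotient maps and contractions are analogues, for orders with conflict, of congruences and tolerances of finite lattices (see Hobby and McKenzie 1988).

## 9 Conclusion and Future Work

We have classified the universal extensional semantics that split on finite flat frameworks, and more generally the conservative ones. Grounded and preferred are the only universal I-maximal ones, and replacing splitting by directionality adds exactly ideal semantics. Without I-maximality, the universal case also contains complete semantics and the semantics that abstain on a chosen class of dilemmas.

Several questions remain. We have not studied the complexity of reasoning under $\mathit{pref}_{\mathcal K}$, for instance when $\mathcal K$ contains all dilemmas. We have not classified the directional extensional semantics that fail I-maximality. Finally, complete extensions of non-flat ABAFs need not exist, so our order-theoretic method does not carry over directly to that setting.

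## References

Baroni, P.; Boella, G.; Cerutti, F.; Giacomin, M.; van der Torre, L.; and Villata, S. 2014. On the input/output behavior of argumentation frameworks. *Artif. Intell.* 217:144–197.

Baroni, P.; Dunne, P. E.; and Giacomin, M. 2011. On the resolution-based family of abstract argumentation semantics and its grounded instance. *Artif. Intell.* 175:791–813.

Baroni, P., and Giacomin, M. 2007. On principle-based evaluation of extension-based argumentation semantics. *Artif. Intell.* 171:675–700.

Baroni, P.; Giacomin, M.; and Guida, G. 2005. SCC-recursiveness: a general schema for argumentation semantics. *Artif. Intell.* 168:162–210.

Baumann, R. 2011. Splitting an argumentation framework. In *Proc. LPNMR*, 40–53.

Baumann, R.; Brewka, G.; and Ulbricht, M. 2022. Shedding new light on the foundations of abstract argumentation: modularization and weak admissibility. *Artif. Intell.* 310:103742.

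Berthold, M.; Blümel, L.; Buraglio, G.; and Rapberger, A. 2026. Splitting argumentation frameworks with collective attacks and supports. In *Proc. KR*. arXiv:2604.28112.

Blamey, S. 1986. Partial logic. In *Handbook of Philosophical Logic*, volume III. Reidel.

Bondarenko, A.; Dung, P. M.; Kowalski, R. A.; and Toni, F. 1997. An abstract, argumentation-theoretic approach to default reasoning. *Artif. Intell.* 93:63–101.

Brass, S., and Dix, J. 1997. Characterizations of the disjunctive stable semantics by partial evaluation. *J. Log. Program.* 32:207–228.

Buraglio, G.; Dvořák, W.; and Woltran, S. 2026. Splitting assumption-based argumentation frameworks. In *Proc. KR*. arXiv:2604.27964.

Caminada, M., and Schulz, C. 2017. On the equivalence between assumption-based argumentation and logic programming. *J. Artif. Intell. Res.* 60:779–825.

Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artif. Intell.* 77:321–358.

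Dung, P. M.; Mancarella, P.; and Toni, F. 2007. Computing ideal sceptical argumentation. *Artif. Intell.* 171:642–674.

Giacomin, M.; Linsbichler, T.; and Woltran, S. 2016. On the functional completeness of argumentation semantics. In *Proc. KR*.

Hobby, D., and McKenzie, R. 1988. *The Structure of Finite Algebras*. American Mathematical Society.

Lifschitz, V., and Turner, H. 1994. Splitting a logic program. In *Proc. ICLP*, 23–37.

Linsbichler, T. 2014. Splitting abstract dialectical frameworks. In *Proc. COMMA*, 357–368.

Plotkin, G. 1978. $\mathbb T^\omega$ as a universal domain. *J. Comput. Syst. Sci.* 17:209–236.

Schulz, C., and Toni, F. 2017. Labellings for assumption-based and abstract argumentation. *Int. J. Approx. Reason.* 84:110–149.

Thimm, M. 2022. Revisiting initial sets in abstract argumentation. *Argument Comput.* 13. arXiv:2204.09985.

van der Torre, L., and Vesic, S. 2017. The principle-based approach to abstract argumentation semantics. *IfCoLog J. Log. Appl.* 4(8).

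Vennekens, J.; Gilis, D.; and Denecker, M. 2006. Splitting an operator: algebraic modularity results for logics with fixpoint semantics. *ACM Trans. Comput. Log.* 7:765–797.

## A Omitted Proofs

**Proof of Proposition 1.** (1.) Let $Y\subseteq C(D)$ contain no clashing pair, and let $\lambda$ be its pointwise join. For $y\in Y$ we have $y=\Gamma_D(y)\le\Gamma_D(\lambda)$, so $\lambda\le\Gamma_D(\lambda)$. Iterating $\Gamma_D$ from $\lambda$ reaches the least fixed point above $\lambda$, which is the join of $Y$ in $C(D)$. Clashing labellings have no upper bound. This proves the first part. Dually, the meet of two complete labellings is reached by iterating $\Gamma_D$ from their pointwise meet.

(2.) For $X\subseteq\mathcal A$, the definition of a splitting set gives $\mathit{Th}_D(X)\cap S=\mathit{Th}_{D_1}(X\cap\mathcal A_1)$. The rest of $\mathit{Th}_D(X)$ is derived by the top rules from $X\cap\mathcal A_2$ and these sentences.

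Write a labelling as $(\lambda_1,\lambda_2)$, and let $\iota$ be the interface values under $\lambda_1$. If $X$ consists of the assumptions labelled $\mathsf t$, the available interface sentences are those of value $\mathsf t$. If $X$ consists of the assumptions not labelled $\mathsf f$, they are those of value $\mathsf t$ or $\mathsf u$. The modification reproduces both situations when $x_u$, if present, is labelled $\mathsf u$. This is its label in every complete labelling. Suppressing $x_u$, we obtain

$$\Gamma_D(\lambda_1,\lambda_2)=\big(\Gamma_{D_1}(\lambda_1),\ \Gamma_{D_2^\iota}(\lambda_2)\big).$$

Thus restriction maps $C(D)$ into $C(D_1)$, with the stated fibres. If $\lambda_1$ is total, then $\iota$ avoids $\mathsf u$ and $x_u$ is absent. This gives the claim about stability.

Restriction commutes with the iterations in part 1, so it preserves joins and meets. For lifting, let $(x_1,x_2)\in C(D)$ and $x_1\le q\in C(D_1)$. By monotonicity, $(q,x_2)\le\Gamma_D(q,x_2)$. Iteration leaves the first component equal to $q$ and reaches a complete labelling above $(x_1,x_2)$. Surjectivity follows by lifting the least element. ∎

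**Proof of Proposition 7.** We first determine $\tau$ on sinks. Let $\lambda$ be any labelling of a set of assumptions, and build the AF $F_\lambda$ as in the proof of Proposition 5. An unattacked argument of an AF is a bottom on its own, so it belongs to every $\sigma$-extension. By conflict-freeness and universality, $F_\lambda$ has exactly one $\sigma$-extension, and its labelling extends $\lambda$.

Add a sink $b$ to $F_\lambda$. If all attackers of $b$ are labelled $\mathsf f$, deleting their attacks on $b$ gives an equivalent framework. Then $b$ belongs to every extension. Otherwise, adding $b\to b$ gives an equivalent framework, and $b$ belongs to none. By universality, $\tau$ returns exactly $\{b\}$ in the first case and exactly $\emptyset$ in the second.

Consequently, for every $D\in\mathcal F$, each $E\in\sigma(D)$ has a unique continuation to any circuit added on top of $D$. This continuation labels the gates with their values on the input $\lambda_E$.

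Fix $E\in\sigma(D)$ and $a\in\mathcal A$. For every labelling $\lambda$,

$$\mathit{val}_\lambda(\overline a)=\bigvee_{X\subseteq\mathcal A:\ \overline a\in\mathit{Th}_D(X)}\ \bigwedge_{c\in X}\lambda(c),$$

with Kleene connectives on the right. Add to $D$ a circuit with output $g_1$ computing this value, and a circuit with output $g_2$ computing $\neg\lambda(a)$. The two outputs agree in every complete labelling. So adding a sink $b$ attacked by $g_1$, or instead by $g_2$, gives two equivalent frameworks. The unique continuation of $E$ must be the same in both.

In the first framework this continuation contains $b$ iff $\mathit{val}_{\lambda_E}(\overline a)=\mathsf f$, that is, iff $E$ defends $a$. In the second it contains $b$ iff $a\in E$. As $a$ was arbitrary and $E$ is conflict-free, $E$ is complete. Hence $\sigma$ is extensional, and Theorem 3 applies. ∎
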